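# A Short Proof of Local Duality for Fletcher's Ideal Penalty Function

Claude

*Autonomous unpublished manuscript*

Fletcher showed that, for large but finite penalty weights, a solution of a nonlinear program locally minimizes the Powell/Hestenes/Rockafellar penalty function, and that its Lagrange multipliers are an unconstrained local maximizer of the minimum value. A short proof is given under his assumptions: twice continuously differentiable functions, independent active constraint gradients and a strong second order condition. Strict complementarity is not required, and equalities and inequalities are treated together. The proof consists of two tangent inequalities, one in the variables and one in the multipliers. It uses no implicit function theorem, no generalized derivatives and no piecing together of solutions for different active sets.

## 1. Introduction

Fletcher (1975) studied the solution of the problem

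$$
\begin{aligned}
&\text{minimize} && F(x), \qquad x\in R^n,\\
&\text{subject to} && c_i(x)=0\quad (i\in E),\qquad c_i(x)\geqslant 0\quad (i\in J),
\end{aligned}
\tag{1.1}
$$

where $E$ and $J$ partition $\{1,\dots,m\}$, by means of the penalty function

$$
\Phi(x,\theta,S)=F(x)+\tfrac12\sum_{i\in E}\sigma_i(c_i(x)-\theta_i)^2+\tfrac12\sum_{i\in J}\sigma_i(c_i(x)-\theta_i)_-^2 .
\tag{1.2}
$$

Here $a_-=\min(a,0)$ and $S=\operatorname{diag}(\sigma_i)$ with $\sigma_i>0$. He dealt with the cases $J=\emptyset$ and $E=\emptyset$ in turn, the first of which gives the function of Powell (1969). Subtracting a term independent of $x$ gives

$$
\Psi(x,\lambda,S)=\Phi(x,\theta,S)-\tfrac12\sum_i\lambda_i^2/\sigma_i,\qquad \lambda=S\theta,
\tag{1.3}
$$

the augmented Lagrangian of Hestenes (1969) and Rockafellar (1973).

The main result of Fletcher's paper is the local duality theorem developed in his Section 2, which has antecedents in Buys (1972) and Arrow *et al.* (1973). It holds under assumptions (1.4)–(1.6) below, for all sufficiently large $S$. Its primal half (his Theorems 1 and 2) says that the solution $x^*$ is a strong local minimizer of $\Psi(x,\lambda^*,S)$. Its dual half says that this minimizer persists, uniquely and continuously, when $\lambda$ is varied. The minimum value is then a differentiable, strictly concave function of $\lambda$ near $\lambda^*$, with its maximum at $\lambda^*$.

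The difficulty arises when an active inequality has a zero multiplier, for then the second derivatives of $\Psi$ jump at the solution itself. The textbook treatment by the implicit function theorem (Bertsekas, 1982, for example) excludes this case by assuming strict complementarity. Fletcher allows it. He compares the hessians of the smooth pieces which meet at a point, deduces convexity from monotonicity of the gradient, applies the implicit function theorem to each piece, and assembles the resulting minimizers.

Later treatments, which cover wider classes of problems, use nonsmooth analysis. Sun *et al.* (2008) employ an implicit function theorem for semismooth functions; see also Chen *et al.* (2021). The closest modern result is that of Rockafellar (2023), who characterizes local strong convexity of the augmented Lagrangian through limits of its hessians at nearby points. Related results are given by Wang *et al.* (2022) and Xie *et al.* (2026).

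In the present proof the troublesome terms of (1.2) are replaced by their tangents, as functions of $c_i$, *before* any second derivative is taken. What remains is a smooth function which touches the penalty function from below, and its hessian need only be checked at the solution. This gives an inequality in $x$ from which the primal half and the existence, uniqueness and continuity of the minimizer are read off. A second tangent inequality, in $\lambda$, gives the gradient, strict concavity and maximum of the dual function together. Section 2 contains the proof. Section 3 compares it with earlier ones and records the sources of its ingredients.

Throughout, $\nabla$ refers to $x$ unless subscripted, norms are Euclidean, and $\lambda=S\theta$. The functions $F$ and $c_i$ are twice continuously differentiable near a feasible point $x^*$, so that $\Psi$ is once continuously differentiable in $(x,\lambda)$. The multipliers $\lambda^*$ satisfy

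$$
\nabla F(x^*)=\sum_i\lambda_i^*\nabla c_i(x^*),\qquad \lambda_i^*\geqslant0,\quad \lambda_i^*c_i(x^*)=0\quad(i\in J).
\tag{1.4}
$$

Write $\mathscr A=\{i:c_i(x^*)=0\}$ for the active set, $A=E\cup\{i\in J:\lambda_i^*>0\}$ for the strongly active set, and $L^*=\nabla^2F(x^*)-\sum_i\lambda_i^*\nabla^2c_i(x^*)$. Fletcher's second order condition (his (2.3) and (2.15)) is equivalent to

$$
v^TL^*v>0\quad\text{whenever } v\neq0 \text{ and } v^T\nabla c_i(x^*)=0 \text{ for all } i\in A.
\tag{1.5}
$$

His remaining assumption, needed here only for the dual half, is that

$$
\text{the vectors }\nabla c_i(x^*),\ i\in\mathscr A,\text{ are linearly independent.}
\tag{1.6}
$$

## 2. Optimality Results from Two Tangent Inequalities

The first inequality concerns the variables $x$, and contains Fletcher's Theorems 1 and 2. Once $S$ has been fixed it is omitted from the notation.

**Theorem 1.** *Assume* (1.4) *and* (1.5). *There is a $\sigma'>0$ such that, for each $S\geqslant\sigma'I$, there exist $\alpha>0$, a closed ball $B$ centred at $x^*$ and an open ball $\Omega$ centred at $\lambda^*$ for which*

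$$
\Psi(y,\lambda)\geqslant\Psi(x,\lambda)+(y-x)^T\nabla\Psi(x,\lambda)+\alpha\|y-x\|^2\qquad(x,y\in B,\ \lambda\in\Omega).
\tag{2.1}
$$

*Also $\nabla\Psi(x^*,\lambda^*)=0$, so $x^*$ is a strong local minimizer of $\Psi(x,\lambda^*,S)$ and of $\Phi(x,\theta^*,S)$.*

*Proof.* Let $H_\sigma=L^*+\sigma\sum_{i\in A}\nabla c_i(x^*)\nabla c_i(x^*)^T$. The open sets $\{v:v^TH_\sigma v>0\}$ increase with $\sigma>0$, and by (1.5) they cover the unit sphere. By compactness some $H_{\sigma'}$ is positive definite. Fix $S\geqslant\sigma'I$.

For given $x$ and $\lambda$, consider the twice continuously differentiable function of $y$

$$
T(y)=F(y)+\tfrac12\sum_{i\in A}\sigma_i(c_i(y)-\theta_i)^2+\sum_{i\notin A}\sigma_i\,(c_i(x)-\theta_i)_-\;c_i(y).
\tag{2.2}
$$

When $(x,\lambda)=(x^*,\lambda^*)$ the last sum vanishes, and (1.4) gives $\nabla T(x^*)=0$ and $\nabla^2T(x^*)\geqslant H_{\sigma'}$. Now $\nabla^2T(y)$ is jointly continuous in $(x,y,\lambda)$, and $c_i(x^*)=0<\theta_i^*$ for $i\in A\cap J$. Hence $\alpha$, $B$ and $\Omega$ can be chosen so that, for all $x,y\in B$ and $\lambda\in\Omega$,

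$$
\nabla^2T(y)\geqslant2\alpha I,\qquad c_i(y)<\theta_i\quad(i\in A\cap J).
\tag{2.3}
$$

The terms with $i\in A$ in (1.2) and (2.2) then agree on $B$, and differentiation shows that $\nabla T(x)=\nabla\Psi(x,\lambda)$. To the other terms apply the tangent inequality for the convex function $\frac12a_-^2$,

$$
\tfrac12b_-^2-\tfrac12a_-^2\geqslant a_-(b-a),
$$

with $a=c_i(x)-\theta_i$ and $b=c_i(y)-\theta_i$. Together with Taylor's theorem for $T$, this gives

$$
\Psi(y,\lambda)-\Psi(x,\lambda)\geqslant T(y)-T(x)\geqslant(y-x)^T\nabla T(x)+\alpha\|y-x\|^2,
$$

which is (2.1). Taking $(x,\lambda)=(x^*,\lambda^*)$ gives the last assertion. □

The second inequality concerns the multipliers. Define $u(x,\lambda)\in R^m$ by

$$
u_i=c_i(x)\quad(i\in E),\qquad u_i=\min(c_i(x),\theta_i)\quad(i\in J).
$$

Since $-\lambda_iw_i+\frac12\sigma_iw_i^2=\frac12\sigma_i(w_i-\theta_i)^2-\frac12\lambda_i^2/\sigma_i$, definition (1.3) can be written

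$$
\Psi(x,\lambda)=\min_w\left\{F(x)-\lambda^Tw+\tfrac12w^TSw:\ w_i=c_i(x)\ (i\in E),\ w_i\leqslant c_i(x)\ (i\in J)\right\},
\tag{2.4}
$$

and the minimum is attained only at $w=u(x,\lambda)$. The admissible vectors $w$ do not depend on $\lambda$. Also, directly from (1.2),

$$
\nabla\Psi(x,\lambda)=\nabla F(x)-\sum_i(\lambda_i-\sigma_iu_i(x,\lambda))\nabla c_i(x).
\tag{2.5}
$$

**Theorem 2.** *Assume* (1.4)–(1.6) *and fix $S\geqslant\sigma'I$. The balls in Theorem 1 can be chosen so that the following statements hold.*

(i) *For each $\lambda\in\Omega$, the function $\Psi(\cdot,\lambda)$ has exactly one stationary point $x(\lambda)$ in $B$. It is interior to $B$ and is the only minimizer on $B$. It depends continuously on $\lambda$, and $x(\lambda^*)=x^*$.*

(ii) *The function $\Psi(\lambda)=\Psi(x(\lambda),\lambda)$ is strictly concave and continuously differentiable on $\Omega$, with*

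$$
\nabla_\lambda\Psi(\lambda)=-u(\lambda),\qquad\text{where } u(\lambda)=u(x(\lambda),\lambda).
\tag{2.6}
$$

(iii) *Its only maximizer on $\Omega$ is $\lambda^*$, and $\Psi(\lambda^*)=F(x^*)$.*

*Proof.* Shrink the balls so that, throughout $B\times\Omega$, the vectors $\nabla c_i(x)$, $i\in\mathscr A$, are independent and $c_i(x)>\theta_i$ for $i\notin\mathscr A$. Let $r$ be the radius of $B$. Since $\nabla\Psi(x^*,\lambda^*)=0$, the ball $\Omega$ can be shrunk further so that $\|\nabla\Psi(x^*,\lambda)\|<\alpha r$ on it.

(i) Let $x(\lambda)$ be any minimizer of $\Psi(\cdot,\lambda)$ on the compact set $B$. Putting $y=x(\lambda)$ in (2.1) and using the Cauchy–Schwarz inequality gives

$$
\alpha\|x(\lambda)-x\|\leqslant\|\nabla\Psi(x,\lambda)\|\qquad(x\in B).
\tag{2.7}
$$

The choice $x=x^*$ shows that $x(\lambda)$ is interior, hence stationary, and that $x(\lambda^*)=x^*$. Choosing for $x$ any stationary point shows that $x=x(\lambda)$, which proves both uniqueness statements. The choice $x=x(\mu)$, $\mu\in\Omega$, proves continuity, because $\nabla\Psi(x(\mu),\lambda)\to0$ as $\lambda\to\mu$.

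(ii) For $\lambda,\mu\in\Omega$, the minimality of $x(\mu)$ and the choice $w=u(\lambda)$ in (2.4) give

$$
\Psi(\mu)\leqslant\Psi(x(\lambda),\mu)\leqslant\Psi(\lambda)-(\mu-\lambda)^Tu(\lambda).
$$

Suppose that equality holds throughout. Both minimizers are unique, so $x(\mu)=x(\lambda)$ and $u(\mu)=u(\lambda)$. For $i\notin\mathscr A$ the latter equation reads $\mu_i/\sigma_i=\lambda_i/\sigma_i$. Subtracting the two stationarity equations given by (2.5) therefore leaves $\sum_{i\in\mathscr A}(\mu_i-\lambda_i)\nabla c_i(x(\lambda))=0$, and so $\mu=\lambda$. Thus

$$
\Psi(\mu)<\Psi(\lambda)-(\mu-\lambda)^Tu(\lambda)\qquad(\mu\neq\lambda).
\tag{2.8}
$$

Interchanging $\lambda$ and $\mu$ shows that $\Psi(\mu)-\Psi(\lambda)$ lies between $-(\mu-\lambda)^Tu(\mu)$ and $-(\mu-\lambda)^Tu(\lambda)$. As $u$ is continuous, (2.6) follows. Then (2.8) says that the function lies strictly below its tangent planes, which is strict concavity.

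(iii) Feasibility and (1.4) give $u(\lambda^*)=0$. Put $\lambda=\lambda^*$ in (2.8) and in (2.4). □

This completes the proof of local duality. Fletcher's global supplement follows from (2.4) as well. The vector $w=0$ is admissible at $x^*$, so $\Psi(x^*,\lambda)\leqslant F(x^*)=\Psi(\lambda^*)$ for every $\lambda\in R^m$. Hence $\lambda^*$ is a global maximizer of the dual function when the points $x(\lambda)$ are global minimizers.

His Theorems 3 and 4, on perturbed problems, are obtained in the same way. Suppose that $y\in B$, $y\ne x(\lambda)$, satisfies $c_i(y)=u_i(\lambda)$ for $i\in E$ and $c_i(y)\geqslant u_i(\lambda)$ for $i\in J$. Then $w=u(\lambda)$ is admissible at $y$, so

$$
F(y)-F(x(\lambda))\geqslant\Psi(y,\lambda)-\Psi(\lambda)>0.
$$

Second derivatives of the dual function have played no part so far. They are wanted for Newton's method, however, so Fletcher's formula for them (his (2.18)) is now recovered. For $\lambda\in\Omega$ let

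$$
M=E\cup\{i\in J:c_i(x(\lambda))<\theta_i\},\qquad Z=\{i\in J:c_i(x(\lambda))=\theta_i\}.
$$

Given a set $K$ with $M\subseteq K\subseteq M\cup Z$, let $G$ be the hessian of $\phi_K=F+\frac12\sum_{i\in K}\sigma_i(c_i-\theta_i)^2$ and let $N$ have columns $\nabla c_i$, $i\in K$, both evaluated at $x(\lambda)$. With the indices in $K$ ordered first, put

$$
D_K=-\begin{bmatrix}N^TG^{-1}N&0\\0&\operatorname{diag}(1/\sigma_i)_{i\notin K}\end{bmatrix}.
\tag{2.9}
$$

**Corollary.** *In the setting of Theorem 2, each $G$ is positive definite and each $D_K$ is negative definite. If $Z$ is empty, as it always is for an equality problem, then $x(\cdot)$ is continuously differentiable near $\lambda$ and $\nabla_\lambda^2\Psi(\lambda)=D_M$.*

*Proof.* The choice of the balls ensures that $A\subseteq K\subseteq\mathscr A$. With $x=x(\lambda)$ in (2.2),

$$
G=\nabla^2T(x)+\sum_{i\in K\setminus A}\sigma_i\nabla c_i(x)\nabla c_i(x)^T\geqslant2\alpha I.
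$$

Since $N$ has independent columns, $D_K$ is negative definite.

If $Z$ is empty then $\nabla\Psi=\nabla\phi_M$ near $(x(\lambda),\lambda)$, and this gradient is continuously differentiable in both arguments. Let $\delta x=x(\lambda+\delta\lambda)-x(\lambda)$, which tends to zero with $\delta\lambda$. Subtracting the stationarity equations gives

$$
G\,\delta x-N\,\delta\lambda_M=o(\|\delta x\|+\|\delta\lambda\|),
$$

where $\delta\lambda_M$ consists of the components in $M$. Hence $\delta x=O(\|\delta\lambda\|)$, and then $\delta x=G^{-1}N\,\delta\lambda_M+o(\|\delta\lambda\|)$. The same holds at nearby $\lambda$ with the same $M$, and $G^{-1}N$ is continuous. Finally differentiate (2.6), in which $u_i=c_i(x(\lambda))$ for $i\in M$ and $u_i=\lambda_i/\sigma_i$ otherwise. □

## 3. Comparison and Discussion

The results above are known, and so are the individual devices. The choice of $\sigma'$ is the usual compactness proof of the lemma of Finsler (1937) and Debreu (1952). Bounding a composite function below by linearizing its convex outer part is standard; it is used, for example, to prove prox-regularity of strongly amenable functions (Rockafellar & Wets, 1998, Chapter 13). The representation (2.4) is Rockafellar's (1973, 1974), and the two-sided estimate leading to (2.6) is the argument associated with Danskin (1967). The view of local strong convexity as the source of local duality is emphasized by Rockafellar (2023). The contribution here is the use of the minorant (2.2), followed by (2.7) and (2.8), to obtain the whole of Fletcher's theorem. I have not seen it proved in this way.

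Three parts of the earlier arguments are removed.

1. Convexity in $x$ is obtained without examining second derivatives of a nonsmooth function. One scalar tangent inequality replaces Fletcher's two lemmas and his ordering of hessians, and it also replaces the limiting hessians of the later theory.
2. The existence, uniqueness and continuity of $x(\lambda)$ come from three substitutions in (2.7). No implicit function theorem is needed, whether smooth, piecewise or semismooth.
3. Strict concavity and optimality of $\lambda^*$ come from (2.8). Fletcher reaches them by differentiating $x(\lambda)$ on each piece, computing the matrices (2.9), and passing across the discontinuities a second time. Here those matrices are only a corollary.

The proof is thus the same whether or not strict complementarity holds, and it needs only compactness, Taylor's theorem and elementary convexity. As in Fletcher's paper, the neighbourhoods may depend on $S$.

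The simplification claimed is for the duality theorem as a whole. For the primal assertion in isolation, the case $(x,\lambda)=(x^*,\lambda^*)$ of Theorem 1 reduces to the familiar argument of a few lines, and no improvement on that is claimed. That assertion is even known under a weaker second order condition (Rockafellar, 1993).

The dual half is not a formal consequence of the primal half, however, as an example shows. Consider minimizing $x_1^2+4x_1x_2+x_2^2$ subject to $x_1,x_2\geqslant0$, with $x^*=\lambda^*=0$ and $S=\sigma I$, $\sigma\geqslant8$. Here (1.6) holds but (1.5) fails. The origin is still the strict minimizer of $\Phi(x,0,S)$: positivity is clear if $x\ne0$ and $x_1x_2\geqslant0$, while if $x_2<0<x_1$ then $\Phi\geqslant(x_1+2x_2)^2+x_2^2$, and the other case is symmetric. But for $\theta=(-t,-t)$ with $t>0$, the function $\Phi$ is non-negative on the line $x_1=x_2$ and equals $-2t^2$ at $(t,-t)$. On any closed ball centred at the origin its minimizers therefore occur in mirror pairs for all small $t$, so $x(\lambda)$ is not unique. It is the validity of (2.1) at every nearby $(x,\lambda)$ which excludes this behaviour, and the last sum in (2.2) is all that has to be added to the primal argument to obtain it.

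## References

Arrow, K. J., Gould, F. J. & Howe, S. M. 1973 *Math. Programming* **5**, 225–234.

Bertsekas, D. P. 1982 *Constrained optimization and Lagrange multiplier methods*. New York: Academic Press.

Buys, J. D. 1972 *Dual algorithms for constrained optimization problems*. Ph.D. Thesis, University of Leiden.

Chen, L., Zhu, J. & Zhao, X. 2021 *A unified convergence analysis of a second-order method of multipliers for nonlinear conic programming*. arXiv:2109.14786.

Danskin, J. M. 1967 *The theory of max-min*. Berlin: Springer.

Debreu, G. 1952 *Econometrica* **20**, 295–300.

Finsler, P. 1937 *Comment. Math. Helv.* **9**, 188–192.

Fletcher, R. 1975 *J. Inst. Maths Applics* **15**, 319–342.

Hestenes, M. R. 1969 *J. Opt. Theory Applics* **4**, 303–320.

Powell, M. J. D. 1969 In *Optimization* (ed. R. Fletcher), Chapter 19. London: Academic Press.

Rockafellar, R. T. 1973 *Math. Programming* **5**, 354–373.

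Rockafellar, R. T. 1974 *SIAM J. Control* **12**, 268–285.

Rockafellar, R. T. 1993 *SIAM Review* **35**, 183–238.

Rockafellar, R. T. 2023 *Math. Programming* **198**, 159–194.

Rockafellar, R. T. & Wets, R. J.-B. 1998 *Variational analysis*. Berlin: Springer.

Sun, D., Sun, J. & Zhang, L. 2008 *Math. Programming* **114**, 349–391.

Wang, S., Ding, C., Zhang, Y. & Zhao, X. 2022 *Strong variational sufficiency for nonlinear semidefinite programming and its implications*. arXiv:2210.04448.

Xie, X., Yang, L. & Li, Q. 2026 *Local convergence analysis of ADMM for nonconvex composite optimization*. arXiv:2603.20751.
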